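# Converting Finite Automata into Hierarchical Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** A context-free grammar is hierarchical if no two of its nonterminals are mutually recursive. We show that, for every strongly connected digraph, generating all walks between all pairs of vertices with such a grammar costs the same, up to logarithmic factors, as assembling only the simple paths. We then determine, up to logarithmic factors, the worst-case size of a hierarchical grammar for a finite automaton. It is $n^{19/13}m^{10/13}$ for $n$ states and $m$ transitions over unrestricted alphabets, where $n\le m\le n^2$, and $n^{29/13}$ for deterministic automata over two letters.

## 1 Introduction

The choice of a representation is a basic issue in both grammatical inference and formal language theory. Sugimoto, Toyoshima, Shimozono and Hirata [13] proposed to learn *hierarchical* context-free grammars (HCFGs), in which a nonterminal may call itself and lower nonterminals only. These are the sequential grammars of Ginsburg and Rice [4], who showed that they do not generate all context-free languages. They do generate all regular languages [13, Proposition 6]. A learner must write its hypothesis down, however, and this inclusion does not say how large the hypothesis has to be.

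The inclusion is proved through regular expressions, which can be exponentially larger than automata [1, 5]. An HCFG can share subexpressions, as the straight-line programs of Geffert, Mereghetti and Palano [3] do. Hence the construction of McNaughton and Yamada [10] gives size $O(n^3)$ for $n$ states and at most $n^2$ transitions. Better bounds are known for special transition graphs: Tarjan [14] treated reducible graphs, and nested dissection [8] applies to graphs with small separators. For arbitrary deterministic automata over two letters, we know of no earlier upper bound $n^{3-\Omega(1)}$ and no earlier superquadratic lower bound.

For shortest paths, on the other hand, only *simple* paths matter, and one studies fixed sequences of operations that assemble them. Nakamori [12] studied the optimality of such sequences on complete graphs. Eppstein [2] and Hu and Kozma [7] proved lower bounds for a single source. A grammar seems to have a much harder task. It must generate every walk, and the closed walks inside a walk can be nested to depth $n$.

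In this paper, we show that this nesting is almost free. Any sequence of $r$ operations that assembles all simple paths of an $n$-vertex digraph yields an HCFG of size $O(r\log n+n^2\log^2 n)$ for all its walks. Conversely, an HCFG for the walks between all pairs of vertices yields such a sequence. These statements hold for each individual digraph.

We use them to find the exponent of the conversion. Every automaton with $n$ states and at most $m$ transitions, where $n\le m\le n^2$, has an HCFG of size $O(n^{19/13}m^{10/13}\log^3 n)$, which is in fact a regular expression with sharing. This is optimal up to logarithmic factors, even against HCFGs with arbitrary self-recursion. The lower bound uses a growing alphabet in general, but two letters suffice when $m=2n$.

Section 3 extracts a sequence of operations, called a schedule, from an HCFG, and Section 4 gives the converse construction. Sections 5 and 6 bound the length of schedules from above and below. Section 7 combines these results.

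## 2 Preliminaries

The *size* $|G|$ of a context-free grammar $G$ is the sum of $1+|\alpha|$ over its productions $A\to\alpha$. The grammar is an *HCFG* if its nonterminals can be ordered so that the productions of each $A$ contain only terminals, $A$, and earlier nonterminals. We write sums, products and stars of existing nonterminals for the corresponding new nonterminals. In particular, $X^*$ stands for $H\to\varepsilon\mid XH$.

A digraph $\Gamma=(V,E)$ has $n\ge2$ vertices, and may have self-loops but no parallel edges. A walk is regarded as a word over $E$, and $W_{pq}$ is the set of walks from $p$ to $q$. A *path* is a walk with no repeated vertex. Let $h(\Gamma)$ be the least size of an HCFG in which each nonempty $W_{pq}$ is generated by some nonterminal. The notation $\tilde O$ hides a fixed power of $\log n$.

We need two probabilistic tools. The first is a standard disperser construction. The use of random sets to hit long paths appears in [15].

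**Lemma 1.** Fix $\eta>0$. For $1\le b,T\le n$, there exist $T$ subsets of $V$, each of size $O((n/b)\log n)$, such that every set of $b$ vertices is disjoint from at most $\eta b$ of them.

*Proof.* Let $g=\lfloor\eta b\rfloor+1$ and $C=2+1/\eta$. Form each subset from $\lceil C(n/b)\ln n\rceil$ random vertices. Some $b$-set misses $g$ subsets with probability at most $n^bn^gn^{-Cg}<1$. □

The second is the local lemma in the form of [6, Theorem 1.1]. Consider finitely many bad events determined by independent variables, and write $A\sim B$ if two events share a variable. Suppose that numbers $x_A\in[0,1)$ satisfy $\Pr[A]\le x_A\prod_{B\sim A}(1-x_B)$ for every bad $A$, the product ranging over bad events. Then with positive probability no bad event occurs. Conditionally on this, any event $F$ determined by the variables has probability at most $\Pr[F]\prod_{B\sim F}(1-x_B)^{-1}$.

## 3 A Hierarchical CFG and a Schedule

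In this section, we define schedules and extract one from an HCFG.

**Definition 1.** A *schedule* is a finite sequence of triples of vertices. It acts on a walk with vertices $v_0,v_1,\dots$ as follows. Initially, the intervals $[i,j]$ of length $j-i\le1$ are *built*. A triple $(p,r,q)$ builds $[i,j]$ if, for some $i\le s\le j$, we have $(v_i,v_s,v_j)=(p,r,q)$ and both $[i,s]$ and $[s,j]$ were built before. A schedule is *complete* if it builds every path of $\Gamma$ in full. The least length of a complete schedule is denoted by $r(\Gamma)$.

*Example 1.* For the cycle $1\to2\to3\to1$, the schedule $(1,2,3),(2,3,1),(3,1,2)$ is complete. For any digraph, listing all triples in order of their middle vertex gives the complete schedule of Floyd and Warshall.

**Definition 2.** An *$\ell$-coding* of $\Gamma$ replaces every edge by a chain of $\ell$ labeled transitions so that:

1. no state has two outgoing, or two incoming, transitions with the same label, and
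2. every word of length at least $2\ell$ labels at most one run.

For $p,q\in V$, let $L_{pq}$ be the set of labels of runs from $p$ to $q$.

Labeling each edge by itself gives a 1-coding with $L_{pq}=W_{pq}$. Let $\pi=0$ if $\ell=1$, and otherwise let $\pi$ be the number of two-edge walks in $\Gamma$. The use of high powers of a cycle in the next proof follows [1, 9].

**Proposition 1.** Let $G$ be an HCFG with one or more start symbols, each generating some $L_{pq}$ of an $\ell$-coding. There exists a schedule of length at most $|G|+\pi$ with the following properties.

1. If a start symbol generates $L_{pq}$, every path from $p$ to $q$ is built.
2. If $\Gamma$ is strongly connected, then in every simple cycle of length $L\ge8$ some arc of length between $L/4$ and $L/2$ is built.

*Proof.* Delete useless nonterminals. Call $A$ *long* if it generates a word $w$ of length at least $2\ell$, and *short* otherwise. The word $w$ labels a unique run, say from $p_A$ to $q_A$. In any parse tree, the state before an $A$-node is determined by its left context, and the state after it by its right context. Since its yield can be replaced by $w$, these states are $p_A$ and $q_A$.

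Similarly, in a production $A\to\beta\gamma$ with $A$ long, the state between $\beta$ and $\gamma$ is determined by the yield of $\beta$ alone, and also by that of $\gamma$ alone. It is therefore fixed.

Cut these productions at the occurrences of $A$ into *segments*. For a segment of $s$ symbols with boundary states $g_0,\dots,g_s$, list the triples $(g_0,g_{i-1},g_i)$ for $i=2,\dots,s$. Replace each state inside a chain by the first vertex of that chain. Concatenate the lists, earlier nonterminals first. If $\ell>1$, put the triples of all two-edge walks in front. This is the schedule.

Expanding an $A$-node until no $A$ remains writes its yield as a concatenation of yields of segments, which we call its *pieces*. Each piece begins and ends in $\{p_A,q_A\}$.

Fix a parse tree and a stretch $R$ of its run. For statement 1, $R$ is the whole run along the path. For statement 2, $R$ consists of many turns around the cycle, and we suppose that no interval of length at least $L/4$ is built. A factor of $R$ defines an interval, by counting the completed edges of $\Gamma$ at its two ends. Terminals and yields of short nonterminals give intervals that are built initially or by the first $\pi$ triples.

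We show by induction on the long nonterminal $A$ that its yields inside $R$ are built once its triples have been read. Its pieces inside $R$ are built, by the induction hypothesis. Two consecutive nonempty pieces inside $R$ would have three distinct boundary states. This is clear on a path, and on the cycle it holds because the pieces have fewer than $2\ell(L/4+1)\le\ell L$ letters together. Only two states are available. Hence an $A$-node has at most one nonempty piece inside $R$, which completes the induction and proves statement 1.

For statement 2, it follows that the yield of an $A$-node overlaps $R$ in at most three nonempty pieces. Each is the yield of at most $|G|$ terminals and earlier nonterminals. By induction, the overlap is bounded independently of the number of turns, which is false at the root. Thus some interval of length at least $L/4$ is built, and the first one has length less than $L/2$. □

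## 4 Generating Walks with a Schedule

In this section, we convert a complete schedule into an HCFG. A nonterminal with subscript $pq$ will generate only walks from $p$ to $q$, and one with subscript $x$ only closed walks at $x$. Every formula below respects this convention, so we need only show that enough walks are generated.

**Lemma 2.** Let $\mathcal W$ be a set of walks closed under taking subwalks. Suppose that each $C_x$ generates $\varepsilon$ and all closed walks at $x$ in $\mathcal W$. With additional size $O(r(\Gamma)+n^2)$, we obtain nonterminals $M_{pq}$ generating all of $\mathcal W\cap W_{pq}$.

*Proof.* Start with $M_{pp}=C_p$. For $p\ne q$, let $M_{pq}=C_p\,e\,C_q$ if $e=(p,q)$ is an edge, and $M_{pq}=\emptyset$ otherwise. For each triple $(p,r,q)$ of a shortest complete schedule, replace $M_{pq}$ by a new nonterminal $M_{pq}+M_{pr}M_{rq}$.

The final nonterminals generate every walk $c_0e_1c_1\cdots e_sc_s$ in which $e_1\cdots e_s$ is a path and each $c_i$ is generated by the appropriate $C_x$. Every walk in $\mathcal W$ has this form: cut it at the last visit to its first vertex, take the next edge, and repeat. □

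**Definition 3.** A family $(C_x)_{x\in V}$ is a family of *$d$-loops* if each $C_x$ generates all closed walks at $x$ that visit at most $d$ distinct vertices.

Raising $d$ one unit at a time would use Lemma 2 about $n$ times. The next lemma raises $d$ by a constant factor with three uses. Its intermediate nonterminals need not generate all the required closed walks at any one vertex. Instead, most vertices will serve to enclose the middle of any given walk.

**Lemma 3.** Let $1\le d<n$ and $d'=\max(d+1,\lfloor1.1d\rfloor)$. From $d$-loops we obtain $d'$-loops with additional size $O(r(\Gamma)+n^2\log n)$.

*Proof.* Let $\mathcal W^c$ consist of the concatenations of at most $c$ walks, each of which visits at most $d$ vertices or is a single edge. Lemma 2 applies to $\mathcal W^1$. If a family $M$ covers $\mathcal W^c$, then $\sum_yM_{xy}M_{yx}$ covers the closed walks at $x$ in $\mathcal W^{2c}$. Three applications of Lemma 2 therefore give a family $M$ covering $\mathcal W^4$.

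If $d<10$, take $C'_x=M_{xx}^*$. Indeed, a walk on at most $d+1$ vertices from $x$ to its first return to $x$ lies in $\mathcal W^3$.

Let $d\ge10$. Apply Lemma 1 with $\eta=1/10$ to obtain sets $B_1,\dots,B_d$ for $b=d$, and sets $D_x$ $(x\in V)$ for $b=\lceil d/2\rceil$. Put $X^0_x=M_{xx}$, and for $j=1,\dots,d$ define

$$
\begin{aligned}
H^j_v&=\Big(\sum_{y\in V}M_{vy}X^{j-1}_yM_{yv}\Big)^*\qquad(v\in B_j),\\
Y^j_y&=X^{j-1}_y+\sum_{v\in B_j}X^{j-1}_yM_{yv}H^j_vM_{vy}X^{j-1}_y,\\
X^j_x&=X^{j-1}_x+\sum_{y\in D_x}M_{xy}Y^j_yM_{yx}.
\end{aligned}
$$

Finally, let $C'_x=\sum_yM_{xy}X^d_yM_{yx}$. Each value of $j$ costs $O((n^2/d)\log n)$, so the size is as claimed. Every $X^j_x$ generates $\varepsilon$.

Fix a set $U_*$ of at most $1.1d$ vertices, and consider only walks within $U_*$. A *window* is a walk visiting exactly $d$ vertices. Two windows share at least $0.9d$ vertices. A *framed walk* is a factorization $\alpha w\beta$ in which $\alpha$ and $\beta$ are windows. Every walk outside $\mathcal W^2$ can be framed, by removing a window from each end.

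For a family $Z$, call $y$ *$Z$-good* for $\alpha w\beta$ if $Z_y$ generates the subwalk from some visit to $y$ in $\alpha$ to some visit to $y$ in $\beta$. Call $U\subseteq U_*$ *settled at $j$* if every framed walk whose middle part stays in $U$ has at least $0.8d$ vertices that are $X^j$-good. If $w\in\mathcal W^2$, all common vertices of $\alpha$ and $\beta$ are $X^0$-good. Hence every set of at most $d$ vertices is settled at 0. A settled set remains settled.

Suppose that $v\in B_j\cap U$ and that $U-\{v\}$ is settled at $j-1$. We show in three steps that $U$ is settled at $j$.

*Step 1: $H^j_v$ generates all closed walks at $v$ within $U$.* It suffices to consider a walk whose inner vertices avoid $v$. If it lies in $\mathcal W^2$, use the summand $y=v$. Otherwise frame it. Its middle part stays in $U-\{v\}$, so it has an $X^{j-1}$-good vertex $y$. The two remaining parts lie in windows and are generated by $M_{vy}$ and $M_{yv}$.

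*Step 2: if $w$ stays in $U$, then $\alpha w\beta$ has at least $d/2$ vertices that are $Y^j$-good.* This is immediate if $w$ avoids $v$. Otherwise cut $w=w_1w_2w_3$ at the first and last visits to $v$.

For at least $0.8d$ vertices $y$, some suffix of $\alpha w_1$ starting in $\alpha$ is generated by $X^{j-1}_yM_{yv}$. Indeed, if $w_1$ visits at most $d$ vertices, every vertex of $\alpha$ works. If not, write $w_1=w'\beta'$ with $\beta'$ a window. Then $w'$ avoids $v$, and the good vertices of $\alpha w'\beta'$ work.

The symmetric statement holds for $w_3\beta$. At least $1.6d-1.1d=d/2$ vertices work on both sides, and Step 1 supplies $w_2$.

*Step 3: the number of good vertices returns to $0.8d$.* We may assume that $w\notin\mathcal W^2$. Frame $w$ itself as $\alpha'w'\beta'$, and let $Y$ be its set of $Y^j$-good vertices. By Step 2, all but $0.1d$ of the sets $D_x$ meet $Y$. If $x$ is common to $\alpha$ and $\beta$, and $y\in D_x\cap Y$, then $M_{xy}Y^j_yM_{yx}$ shows that $x$ is $X^j$-good. There are at least $0.8d$ such vertices $x$.

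Now start from $U_*$ and, for $j=d,\dots,1$, delete one vertex of $B_j$ from the current set whenever there is one. If more than $d$ vertices survived, they would meet at least $0.9d$ of the sets $B_j$. Then at least $0.9d$ vertices would have been deleted, which is impossible. So the final set is settled at 0, and $U_*$ is settled at $d$. As in Step 1, $C'_x$ generates all closed walks at $x$ within $U_*$. □

## 5 A Short Schedule

In this section, we construct complete schedules for sparse digraphs. We assume that $n$ is large. The main task is to extend a built interval at both ends, which we describe as a game.

**Definition 4.** Two pointers start at the beginning of two orderings $P$ and $Q$ of $V$, and a word over $V$ is read. On reading $v$, one pointer may advance by one step, provided that the other stands on $v$. The word *realizes* $(x,y)$ if, for all $P$ and $Q$, some play advances the pointers by exactly $x$ and $y$ steps.

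Realization is symmetric in $x$ and $y$, and additive under concatenation while the totals stay below $n$. Let $S^{[c]}$ list each element of $S$ exactly $c$ times in a row. During $S^{[c]}$, a pointer standing in $S$ can *push* the other by up to $c$ steps. Thus $V^{[c]}$ lets either pointer move up to $c$ steps unconditionally.

In the next two lemmas, $b\ge15$ and $5b^5<n$. We cut both orderings into *columns* of $b$ consecutive elements, numbered from 0.

**Lemma 4.** Some word of length $O(nb^3\log n)$ realizes all $(x,y)$ with $15b^3\le x,y\le15b^4$.

*Proof.* Take $S_0,\dots,S_{2b-1}$ from Lemma 1 with $\eta=1/2$, and consider

$$\Big(\prod_{e<2b}V^{[2b]}S_e^{[2b^2]}\Big)V^{[b]}.$$

By averaging, there is $0\le\delta<b$ such that column $c$ of $P$ meets $S_{c+\delta}$ for at least half of the indices $c<b$. Move the first pointer to column $c$ in factor $c+\delta$, and let it push the second whenever it can. This realizes $(b^2,y)$ for every $y\le b^3$. Hence $15b$ copies realize $(15b^3,y)$ and $(y,15b^3)$ for every $y\le15b^4$, and $30b$ copies suffice. □

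**Lemma 5.** Some word of length $O(nb^3\log n)$ admits, for all $P$ and $Q$, a play with advances $x\le11b^4$ and $y\ge b^5$.

*Proof.* Let $\eta$ be a small constant. For $0\le e<8b^2$ and $0\le\tau<b$, take three families from Lemma 1: $(F_{e,\tau})$ and $(S_e)$ for sets of size $b$, and $(K_e)$ for sets of size $b^2$. Define the *stage*

$$\sigma_e=V^{[b]}\Big(\prod_{\tau<b}(S_e\cup F_{e,\tau})^{[7b]}(S_e\cup F_{e,\tau})^{[7b]}\Big)V^{[b]}V^{[b]}.$$

Our word is that of Lemma 4, followed by the *epochs* $\sigma_eV^{[b]}K_e^{[b^3]}V^{[b]}\sigma_e$. Each epoch has length $O(nb\log n)$.

*Playing a stage.* Let the pointers be at the starts of columns $i$ and $j$. Let $Z_j$ be the set of $\tau$ such that column $j+\tau$ of $Q$ misses $F_{e,\tau}$. Choose $0=\mu_0\le\dots\le\mu_{b-1}=s-1$, where the increment $\mu_{\tau+1}-\mu_\tau$ is zero for $\tau\in Z_j$ and at most 6 otherwise.

In round $\tau$, the first pointer is to stand on an element of $S_e\cup F_{e,\tau}$ in column $i+\mu_\tau$. It pushes the second into column $j+\tau$, onto an element of $F_{e,\tau}$ if there is one. In that case the second can push the first into its next planned column. The stage ends at the starts of columns $i+s$ and $j+b$.

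If $|Z_j|\le(b-1)/2$, this plan succeeds in either of the following cases.

- (A) We have $1\le s\le2b$, and columns $i,\dots,i+s-1$ of $P$ all meet $S_e$.
- (B) We have $s=b$, with increments 1 or 2 outside $Z_j$, fixed as a function of $Z_j$. Each column $i+\mu_\tau$ meets $F_{e,\tau}$, and also meets $S_e$ if $\tau\in Z_j$.

In case (B), the pointer stands on $S_e$ in every column where it has to wait. The roles of the pointers may also be exchanged.

*Choosing epochs.* Consider the first $I=15b^3$ columns of $P$ and the first $J=5b^4$ columns of $Q$. For an epoch $e$, let $f_P$ count the pairs of a column of $P$ and a $\tau$ such that the column misses $F_{e,\tau}$. Let $s_P$ count the columns that miss $S_e$, and define $f_Q$ and $s_Q$ likewise. Let $k_P$ count the stretches of $b$ consecutive columns of $P$ that miss $K_e$. By Markov's inequality, at least $4b^2$ epochs satisfy

$$f_P,s_P\le2\eta I/b,\qquad f_Q,s_Q\le2\eta J/b,\qquad k_P\le2\eta I.$$

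Use exactly $4b^2$ of these, renumbered from 0, and stay idle in the others.

Call a pair $(i,j)$ with $i+b\le I$ and $j+b\le J$ *bad* if $|Z_j|>(b-1)/2$, or if the stage cannot advance both pointers by $b$ columns. We have $\sum_j|Z_j|\le f_Q$, and for a given $j$ the column conditions in (B) exclude at most $f_P+|Z_j|s_P$ values of $i$. So the bad pairs with $Z_j\ne\emptyset$ number at most

$$4If_Q/b+f_Q(f_P+s_P)=O(\eta b^5).$$

The symmetric count bounds the remaining bad pairs for which the corresponding set of $P$ is nonempty. If both sets are empty, (B) holds with $\mu_\tau=\tau$. Hence each epoch has $O(\eta b^5)$ bad pairs.

*Choosing the play.* Choose independent uniform integers $i_0\in[b^3,2b^3)$ and $j_0\in(-b^4,0]$. Put $i_e=i_0+(2b+1)e$. Call epoch $e$ *fast* if columns $i_e,\dots,i_e+2b$ of $P$ all meet $S_e$, and some column $i_e+s$ with $1\le s\le b$ meets $K_e$. Put $j_{e+1}=j_e+2b+b^2$ if $e$ is fast, and $j_{e+1}=j_e+2b$ otherwise.

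An epoch fails to be fast with probability at most $((2b+1)s_P+k_P)/b^3=O(\eta)$. Fastness depends only on $i_0$. Therefore each of the pairs $(i_e,j_e)$ and $(i_e+b+1,j_{e+1}-b)$ takes any given value with probability at most $b^{-7}$. For small $\eta$, we can thus fix $i_0$ and $j_0$ so that at least $3b^2$ epochs are fast, and neither pair is bad in any epoch with $j_e\ge0$.

Take the first $e$ with $j_e\ge b^3$. Use the initial word to reach columns $(i_e,j_e)$, and wait for epoch $e$. From then on, each epoch takes $(i_e,j_e)$ to $(i_{e+1},j_{e+1})$ as follows.

- If it is not fast, advance both pointers by $b$ columns in each stage, and the first by one column in between.
- If it is fast, use (A) to advance the first pointer by $s$ columns. Move it onto $K_e$ and push the second by $b^3$ steps. Move the first to the next column, and use (A) to advance it by $2b-s$ columns.

At the end, the column of $P$ is at most $11b^3$, and that of $Q$ is between $2b^4$ and $5b^4$. □

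**Lemma 6.** For every integer $1\le\lambda\le\sqrt n$, some word of length $O(n\lambda^{3/5}\log n)$ realizes all $(x,y)$ with $\lambda\le x,y\le2\lambda$.

*Proof.* For bounded $\lambda$, use $V^{[2\lambda]}V^{[2\lambda]}$. Otherwise let $b=\lceil(2\lambda)^{1/5}\rceil$. Stop the play of Lemma 5 when the second pointer has made any prescribed number $y\le b^5$ of steps. Appending the word of Lemma 4, we realize $(15b^4,y+15b^3)$. Two copies realize all pairs with both entries in $[30b^4,b^5]$, and this interval contains $[\lambda,2\lambda]$ for large $\lambda$. □

**Proposition 2.** If $\Gamma$ has at most $m$ edges, where $n\le m\le n^2$, then $r(\Gamma)=O(n^{19/13}m^{10/13}\log^2n)$.

*Proof.* Replace a letter $v$ by the triples $(v,p,q)$ and $(p,q,v)$ for all edges $(p,q)$. A word realizing $(x,y)$ then extends any built interval of a path by $x$ edges to the left and $y$ to the right.

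Let $\lambda\ge1$ be a power of two within a factor 2 of $(n^2/m)^{5/13}$. Starting from intervals of length zero, the words of Lemma 6 for $1,2,4,\dots,2\lambda$ build all paths of length at most $8\lambda$.

Take a list of $\lceil4n^3\lambda^{-2}\ln n\rceil$ triples that meets the product of any three $\lambda$-sets of vertices. A random list fails with probability at most $n^{3\lambda}n^{-4\lambda}<1$.

Suppose that all paths of length at most $D\ge8\lambda$ are built, and consider a path of length $y\in(D,2D]$. The list contains a triple $(v_i,v_s,v_j)$ with

$$\lambda\le i<2\lambda,\qquad y/2\le s<y/2+\lambda,\qquad y-2\lambda<j\le y-\lambda.$$

Both parts have length at most $D$, so $[i,j]$ is built. The word for $\lambda$ extends it to $[0,y]$. After $O(\log n)$ such doublings, the schedule is complete. Its length is $O((n^3\lambda^{-2}+nm\lambda^{3/5})\log^2n)$, as required. □

## 6 A Hard Digraph

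In this section, we bound from below the schedules that arise from a single regular language. These need not be complete: we may use only statement 2 of Proposition 1.

For $1\le a\le k$, let $\Gamma_{k,a}$ be the de Bruijn digraph on $\{0,1\}^k$ in which each string of $k+a$ bits is an edge from its $k$-bit prefix to its $k$-bit suffix. It is strongly connected, with $n=2^k$ vertices and $m=2^{k+a}$ edges.

**Proposition 3.** Suppose that a schedule builds an arc of length between $L/4$ and $L/2$ in every simple cycle of $\Gamma_{k,a}$ of length $L\ge8$. For large $k$, its length $N$ is at least $n^{19/13}m^{10/13}/k^{O(1)}$.

We prepare the proof by constructing a random cycle. We may assume that $N\le n^3$ and, by padding, that $N\ge n^2$. For a large constant $c$, put

$$t=\lceil(N/nm)^{1/3}\rceil,\qquad T=t^2,\qquad D=k^ct^3,\qquad L=40DT.$$

We shall derive a contradiction from

$$L^2N\le n^3/(600k).\tag{1}$$

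Note that (1) implies $L\le\sqrt n$. The powers of $k$ hidden below do not depend on $c$.

The *time* of a triple is its index in the schedule. Cut the schedule into epochs $1,\dots,T$ of at most $tnm$ triples each. A triple $(p,r,q)$ *belongs to* $p$ and to $q$. Let $w_e(v)$ be the number of triples of epoch $e$ belonging to $v$, divided by $m$. Its average over $v$ is at most $2t$.

Arrange $L$ independent uniform digits of $a$ bits in a circle, and let $v_i$ be the $k$ bits starting at digit $i$. This gives a closed walk. Two positions are *far* if their cyclic distance is at least $k$. Far positions use disjoint digits. Divide the positions into consecutively numbered *blocks* of length $D$. The bad events are:

1. $v_i=v_j$, for distinct positions $i,j$;
2. $(v_i,v_s,v_j)$ occurs in the schedule, for pairwise far positions $i,s,j$;
3. for a position $i$ in block $\beta$, either $\sum_ew_e(v_i)>400kt^3$, or $w_e(v_i)>400kt$ for some $e\equiv\pm\beta\pmod T$.

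The events involving a given position have total probability at most

$$L/n+3L^2N/n^3+3/(200k)\le1/(40k).$$

So those sharing a digit with it have total probability at most $1/20$. The local lemma applies with $x_A=2\Pr[A]$, and we condition on avoiding all bad events. The walk is now a simple cycle. Moreover:

(∗) Conditioning increases the probability of an event determined by the vertices at $g$ positions by a factor of at most $2^g$.

A *step* extends one end of an interval by a positive amount less than $k$, using the corresponding triple of the schedule. The other end is its *pivot*. A *chain* is a sequence of successive steps at increasing times, in which all intervals have lengths in $[k,L/2]$. A *slide* is a sequence of consecutive steps with the same pivot.

Before conditioning, the old and new positions of a moving end carry two prescribed vertices with probability at most $1/m$. With a prescribed vertex at the pivot as well, the probability is at most $1/(nm)$.

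Each of the next three lemmas holds with probability $1-o(1)$.

**Lemma 7.** Every slide advances by at most $k^4(1+u/m)$, where $u$ counts the triples belonging to its pivot vertex during its time span.

*Proof.* Cut the triples belonging to each vertex into consecutive batches of $m$. The slide meets at most $2+u/m$ batches. Suppose that it advances by more than $k^4/2$ within one batch. Then we can select $g=24k^2$ of these steps whose successive starting positions differ by an amount in $[2k,3k)$. The moving positions of different selected steps are far.

There are at most $2N$ batches, $2Lk^{2g}$ patterns of positions, and $m^g/g!$ increasing choices of triples. By (∗), the total probability is at most $4NL(4k^2)^g/g!=o(1)$. □

**Lemma 8.** For every epoch $e$ and every stretch of $x\le L/2$ positions, the sum of $w_e(v_i)$ over the stretch is $O(xt+k^3t^3)$.

*Proof.* Split the stretch into $k$ classes of pairwise far positions. Put $Y_i=\min(1,w_e(v_i)/(400kt^3))$, and let $\mu$ be the unconditioned mean of $\sum Y_i$ over one class. Expanding the product and using (∗), we get

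$$\mathbb E\,2^{\sum Y_i}\le\mathbb E\prod(1+Y_i)\le\exp(2\mu).$$

Hence $\sum Y_i\le3\mu+10k$, except with probability $n^{-10}$. The truncation has no effect, since no event of type 3 occurs. Sum over the classes, and take a union bound over epochs and stretches. □

Cut a chain greedily into *phases*, each ending as soon as both ends have advanced by at least $k$ in it. An unfinished remainder may be left. The end making the last step of a phase is *slow*, and advances by less than $2k$. The steps of the other, *fast*, end form at most $k$ slides.

**Lemma 9.** Every chain within one epoch has $\tilde O(t)$ phases.

*Proof.* Assume the conclusion of Lemma 7. Let $y$ be the advance of the fast end in a phase. Call the phase *long* if $y\ge4k^5$, and *short* otherwise. We give each phase a *witness*.

For a short phase, the witness is its first step. For a long phase, let $z$ be the power of two in $(y/(4k^5),y/(2k^5)]$. Some slide of the fast end advances by at least $y/k$. By Lemma 7, its time span contains at least $mz$ triples belonging to its pivot vertex $v$. One of them has rank divisible by $mz$ among the triples of the epoch belonging to $v$. The witness consists of this triple, $v$, and the pivot position. For a given $z$, the epoch has at most $2tn/z$ such pairs of a triple and a vertex.

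The witness positions of nonconsecutive phases are far. So are those of consecutive long phases with different slow ends. Say that any other two consecutive phases *conflict*. Process the phases in order of decreasing $y$. Select a phase unless it conflicts with a selected one, and in that case attach it to such a phase. This divides the phases into groups of at most three consecutive phases, each with one selected witness. Positions of different selected witnesses are far.

Describe a group by the advances of both ends and by its selected witness, with positions relative to the start of the group. Give the description weight $8/(nm)$ if the selected phase is short, and $2/n$ if it is long.

- If it is short, so are the attached phases. Both advances are $O(k^5)$, so these descriptions have total weight $\tilde O(tnm/(nm))=\tilde O(t)$.
- If it is long, each attached phase is short, or has the same slow end and no larger $y$. The advances are $O(k^5)$ and $O(k^5z)$, and the pivot has $O(k^5)$ possible positions. The total weight is $\sum_z\tilde O(z)(2tn/z)(2/n)=\tilde O(t)$.

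Let $\Lambda=\tilde O(t)$, with $\Lambda\ge k^2$, bound the total weight. The initial interval and the descriptions of the first $g$ groups determine all their witness positions. By (∗), these positions carry the prescribed vertices with probability at most the product of the weights. The witness times strictly increase, so a chain with at least $g$ groups exists with probability at most $TL^2\Lambda^g/g!$. This is $o(1)$ for $g=\lceil6\Lambda\rceil$. □

*Proof of Proposition 3.* Assume (1), and fix a cycle satisfying Lemmas 7–9. Take a built arc of length between $L/4$ and $L/2$. While the current interval has length at least $2k$, consider the triple that first built it. Since no event of type 2 occurs, one of its two parts is shorter than $k$. Pass to the other part. Read backwards, this gives a chain in which one end advances by at least $4DT$. Call it the *leading* end.

Whichever its direction, this end enters consecutive blocks $B_1,\dots,B_{T+1}$ such that $w_e\le400kt$ throughout $B_e$ for each $e\le T$. Let $f(e)$ be the epoch in which it enters $B_e$. For the least $e$ with $f(e+1)\le e$, we have $f(e)=f(e+1)=e$. Thus, in a subchain within epoch $e$, the leading end stays in $B_e$ and advances by at least $D-2k$.

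This subchain has $\tilde O(t)$ phases. In each phase, and in the remainder, the other end either advances by less than $2k$ or makes at most $k$ slides with pivots in $B_e$. By Lemma 7, it advances by $\tilde O(t)$ in either case. So it stays in a stretch of $\tilde O(t^2)$ positions. Summing over this stretch, Lemmas 7 and 8 bound the advance of the leading end by

$$k^4\sum_i(1+w_e(v_i))=\tilde O(t^3).$$

For large $c$, this is less than $D-2k$, a contradiction.

Hence (1) fails, and $t^{10}N\ge n^3/k^{O(1)}$. If $N\le nm$, then $t=1$, and the claim follows from $m\le n^2$. Otherwise $t^3\le8N/(nm)$, so $N^{13/3}\ge n^{19/3}m^{10/3}/k^{O(1)}$. □

## 7 Size of HCFGs for Finite Automata

In this section, we prove the main results. The first concerns each individual digraph.

**Theorem 1.** *For every digraph $\Gamma$ with $n\ge2$ vertices,*

$$r(\Gamma)\le h(\Gamma)=O(r(\Gamma)\log n+n^2\log^2n).$$

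*If $\Gamma$ is strongly connected, $h(\Gamma)$ and $r(\Gamma)+n^2$ agree within a factor $O(\log^2n)$.*

*Proof.* The first inequality is statement 1 of Proposition 1 with $\ell=1$. For the upper bound, start with the 1-loops $C_x=e^*$ if $x$ has a self-loop $e$, and $C_x=\varepsilon$ otherwise. After $O(\log n)$ applications of Lemma 3 we have $n$-loops, and Lemma 2 gives all the languages $W_{pq}$. If $\Gamma$ is strongly connected, those with $p\ne q$ are nonempty and distinct, so $h(\Gamma)\ge n(n-1)$. □

**Theorem 2.** *Let $2\le n\le m\le n^2$. Every nondeterministic finite automaton with $n$ states and at most $m$ transitions has an equivalent HCFG of size $O(n^{19/13}m^{10/13}\log^3n)$, whose only recursion has the form $H\to\varepsilon\mid XH$.*

*Proof.* Apply Proposition 2 and the construction of Theorem 1 to the transition digraph. Replace each edge by a nonterminal generating its labels. Add a start symbol for the union over initial states $p$ and final states $q$. These changes cost $O(n^2)$. □

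On the other hand, arbitrary self-recursion does not improve the exponent.

**Theorem 3.** *There is a constant $C$ such that the following hold for all sufficiently large $n$.*

1. *For $n\le m\le n^2$, some partial deterministic automaton with at most $n$ states, $m$ transitions and $m$ letters has no equivalent HCFG smaller than $n^{19/13}m^{10/13}/\log^Cn$.*
2. *Some deterministic automaton over $\{0,1\}$ with at most $n$ states has no equivalent HCFG smaller than $n^{29/13}/\log^Cn$.*

*Proof.* For statement 1, let $k=\lfloor\log_2n\rfloor-1$, and take the largest $a\le k$ with $2^{k+a}\le m$. Then $a\ge1$, $2^k\ge n/4$ and $2^{k+a}\ge m/16$. Label each edge of $\Gamma_{k,a}$ by itself, and make one vertex both initial and final. Propositions 1 and 3 give the bound.

For statement 2, replace the edge $x_0x_1\cdots x_k$ of $\Gamma_{k,1}$ by a chain labeled

$$x_k\;01110\;x_00\,x_10\cdots x_k0\;x_0.$$

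Its length is $\ell=2k+9$. The first letter distinguishes the edges leaving a vertex, and the last distinguishes those entering it. In a concatenation of these words, $111$ occurs only inside the displayed marker. The label of a run of length at least $2\ell$ therefore identifies one full edge and its place in the run. By determinism in both directions, it identifies the whole run.

Thus we have an $\ell$-coding with $O(k2^k)$ states and $\pi=4\cdot2^k$. Make one vertex initial and final, add a rejecting sink, and take the largest $k$ that gives at most $n$ states. Then $2^k=\Omega(n/\log n)$, and Propositions 1 and 3 give $|G|+\pi\ge2^{29k/13}/k^{O(1)}$ for every equivalent HCFG $G$. □

## 8 Concluding Remarks

We have determined, up to logarithmic factors, the cost of the inclusion of the regular languages in the hierarchical ones. A binary deterministic automaton with $n$ states has a context-free grammar of size $O(n)$. Forbidding mutual recursion raises the worst case to $n^{29/13}$, up to such factors. Any learner that outputs HCFGs must write a hypothesis of this size on some $n$-state targets, whatever queries or subpansive tree it is given. The same bounds hold for regular expressions with sharing.

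Our upper bounds concern size only. The auxiliary sets are chosen probabilistically, and we have not given an efficient deterministic construction. The grammars are also ambiguous, whereas state elimination on a deterministic automaton gives an unambiguous grammar [11]. Whether unambiguous HCFGs for binary deterministic automata require size $n^{3-o(1)}$ remains open.
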